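# Anomaly-Duration Bounds in Distributed Adaptive Control: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Li, Parisini and Zhao state that their distributed adaptive controller keeps an uncertain interconnected system asymptotically stable whenever each replay anomaly is shorter than an explicit bound. We show that this statement is false as printed, and we give a short proof of a corrected version. Three conditions are added: each recording starts after the previous anomaly has ended, the robustifying term has the correct sign, and the basis and bounding functions vanish at the origin. Deleting any one of them admits a counterexample. Under these conditions and global Lipschitz bounds, we prove global asymptotic stability. For $M$ subsystems, the admissible duration is more than $M$ times the original bound if only states are replayed, and more than $M/2$ times that bound if the parameter estimates in the control law are replayed too.

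## I. Introduction

In a replay anomaly, recorded measurements are delivered to a controller in place of current ones. In an interconnected system the stale data also reach neighboring controllers. A basic question is how long such an anomaly may last before stability is lost.

### A. A glimpse of the state of the art

Huang, Zhao and Wang [2] studied duration and resting-time conditions for a single strict-feedback system. Wang, Li, Parisini and Zhao [1] considered uncertain interconnected systems. Their main result, [1, Theorem 1], asserts asymptotic stability whenever every duration is at most an explicit constant $T_*$. All references to [1] concern the arXiv text. We have not examined the journal version [3], and we make no claim about the proofs in [2] or [3].

The only proof of that result known to us is the original one, [1, (25)–(90)]. It treats four classes of subsystems and then derives a Riccati inequality for the ratio of the replay error to the state, in the manner of Tabuada [4]. Three of its steps do not follow from the hypotheses.

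1. The passage from [1, (84)] to [1, (85)] takes the replay error to be zero when an anomaly starts. This is true for a frozen measurement, but not for a replayed one.
2. Inequality [1, (16)] multiplies [1, (15)] by a quantity of unknown sign.
3. The bounds [1, (44), (54)] require the basis and bounding functions to vanish at the origin.

### B. Objectives and Contributions

Our objective is a simpler proof of [1, Theorem 1]. A proof at the printed strength is impossible, because each gap above leads to a counterexample. We therefore add one condition for each gap, called (C1)–(C3) below, and obtain the following results.

- Under (C1)–(C3), when only states are replayed, stability holds for durations up to a constant $T>MT_*$ (Theorem 1). The proof needs no fourfold classification of subsystems, no ratio dynamics and no Riccati inequality.
- Under the same conditions, when the estimates are replayed too, as in [1, (25)], durations up to $T/2$ are admissible (Theorem 2). This covers the original bound whenever $M\ge2$.
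- None of (C1)–(C3) can be deleted (Examples 1–3).

The proof bounds every replay term by $\int\|z\|\|\dot z\|$ over the delay interval, where $z$ is the back-stepping state, and then exchanges the order of integration. Writing a delay error as an integral of a derivative and closing a small-gain estimate is a standard idea for delay systems [5], [6]. The weight $\|z\|$ is what allows arbitrarily large delays here. The design and the Lyapunov function are those of [1], based on [7]. The sign correction is the usual adaptive bounding device; see [8] for a smoothed form.

Sections II and III describe the system and the controller. Section IV contains the proofs, Section V the counterexamples, and Section VI the conclusions.

**Notations:** $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $|\cdot|_1$ is the $\ell^1$ norm, and $\operatorname{meas}$ is Lebesgue measure. Vectors are stacked by $col\{\cdot\}$. Relations involving derivatives hold almost everywhere.

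## II. Assumptions and Problem Formulation

### A. Model description

For $i=1,\dots,M$, subsystem $i$ has state $x_i\in\mathbb R^{n_i}$ and dynamics

$$
\begin{aligned}
\dot x_{i,j}&=x_{i,j+1},\qquad j<n_i,\\
\dot x_{i,n_i}&=\alpha_i(x_i)+u_i+\eta_i(x_i,t)+\beta_i(\bar x_i).
\end{aligned}\tag{1}
$$

Here $\bar x_i$ stacks the states of its neighbors. The functions $\alpha_i,\beta_i$ are known and $\eta_i$ is unknown.

**Assumption 1.** $|\alpha_i(x_i)-\alpha_i(x_i')|\le \mathbb L_\alpha|x_i-x_i'|_1$ and $|\beta_i(\bar x_i)-\beta_i(\bar x_i')|\le\mathbb L_\beta|\bar x_i-\bar x_i'|_1$.

### B. Network anomaly

Anomaly $h$ occupies $[t_h,t_h+t_{d,h})$, has a delay $\tau_h\in(0,t_h]$, and affects an arbitrary set $\mathcal B_h$ of subsystems. Only finitely many anomalies occur in bounded time. The resting times are $t_{r,0}=t_1$ and $t_{r,h}=t_{h+1}-t_h-t_{d,h}\ge0$.

Put $\sigma(t)=t-\tau_h$ during anomaly $h$, and $\sigma(t)=t$ otherwise. The controllers receive $x_i(\sigma(t))$ from an anomalous subsystem and $x_i(t)$ from a normal one.

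### C. Adaptive approximation

Let $\pi_i$ be the vector of basis functions and let $\Omega_i\ge0$ be the bounding function.

**Assumption 2.** $\|\pi_i(x_i)-\pi_i(x_i')\|\le\mathbb L_\pi\|x_i-x_i'\|$.

**Assumption 3.** $|\eta_i(x_i,t)-\theta_i^{*T}\pi_i(x_i)|\le\lambda_i^*\Omega_i(x_i)$, where $\|\theta_i^*\|<\bar\theta$ and $0\le\lambda_i^*<\bar\lambda$.

**Assumption 4.** $|\Omega_i(x_i)-\Omega_i(x_i')|\le\mathbb L_\Omega|x_i-x_i'|_1$.

These are the assumptions of [1], with positive Lipschitz constants maximized over $i$. We take them to hold globally, which is how the proof in [1] uses them.

### D. Problem statement

We seek conditions under which the closed loop is *asymptotically stable* in the usual adaptive sense. This means that the point with zero state and zero parameter error is Lyapunov stable, and that along every solution all signals are bounded and $x(t)\to0$.

Solutions are locally absolutely continuous. As in [1], their local existence is taken for granted. Our estimates apply to every solution and exclude finite escape.

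## III. Design of the Distributed Adaptive Controller

Starting from $\alpha_{i,0}=z_{i,0}=0$, define for $j=1,\dots,n_i$

$$
z_{i,j}=x_{i,j}-\alpha_{i,j-1},\qquad \alpha_{i,j}=-\gamma z_{i,j}-z_{i,j-1}+\dot\alpha_{i,j-1},
$$

where $\gamma>1$. Write $z_i=col\{z_{i,j}\}$ and $z=col\{z_i\}$. Then $x_i=C_iz_i$ for a constant invertible matrix $C_i$, and $\dot\alpha_{i,n_i-1}$ is a linear form in $z_i$.

Let $c_m$ be the largest absolute column sum of the $C_i$, let $b_m$ be the largest absolute coefficient of these linear forms, and let $n_m=\max_i n_i$. Put

$$
\nu=\sqrt{n_m},\qquad a=\gamma+b_m+c_m(\mathbb L_\alpha+M\mathbb L_\beta),\qquad L=c_m(\bar\theta\mathbb L_\pi+\bar\lambda\mathbb L_\Omega).
$$

The constants of [1, (20), (21)] are then

$$
w_2=a+3L,\qquad w_1=w_2+2\gamma+4,\qquad T_*=\frac1{w_1-w_2}\ln\frac{w_1w_3+w_1}{w_2w_3+w_1},\tag{2}
$$

where $w_3$ is the positive root of $2Lw_3^2+w_2w_3=1/(Mn_m)$.

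Define

$$
\begin{aligned}
f_i(z)&=\alpha_{i,n_i}-\alpha_i(x_i)-\beta_i(\bar x_i),\\
\psi_i(z_i)&=col\{\pi_i(x_i),\ \varsigma(z_{i,n_i})\Omega_i(x_i)\},\\
g_i(z_i)&=z_{i,n_i}\psi_i(z_i).
\end{aligned}
$$

We treat two choices of $\varsigma$ together. The choice $\varsigma\equiv1$ is the design of [1]. The choice $\varsigma=\operatorname{sgn}$, with any value in $[-1,1]$ allowed at zero, is the sign-corrected design.

Let $y=col\{y_i\}$ be the received value of $z$. Thus $y_i(t)=z_i(\sigma(t))$ if subsystem $i$ is anomalous, and $y_i(t)=z_i(t)$ otherwise. With $\hat\vartheta_i=col\{\hat\theta_i,\hat\lambda_i\}$ and a positive definite gain $\Lambda_i=\operatorname{diag}(\Gamma_i,\zeta_i)$, the controller and estimator are

$$
u_i=f_i(y)-\hat\eta_i,\qquad \hat\eta_i=\hat\vartheta_i^T\psi_i(y_i),\qquad \dot{\hat\vartheta}_i=\operatorname{Proj}\big(\Lambda_ig_i(y_i)\big).\tag{3}
$$

Here each controller uses its own current estimate. Replayed estimates are treated in Section IV-B.

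The projection, left implicit in [1], keeps $\hat\vartheta_i$ in $\Theta_i=\{\|\theta\|\le\bar\theta,\ |\lambda|\le\bar\lambda\}$. We take the projection onto the tangent cone of $\Theta_i$ at $\hat\vartheta_i$, in the inner product defined by $\Lambda_i^{-1}$. Put $\vartheta_i^*=col\{\theta_i^*,\lambda_i^*\}$ and $\tilde\vartheta_i=\vartheta_i^*-\hat\vartheta_i$. The cone is convex and contains $\tilde\vartheta_i$, so

$$
\tilde\vartheta_i^T\Lambda_i^{-1}\dot{\hat\vartheta}_i\ge\tilde\vartheta_i^Tg_i(y_i),\qquad \dot{\hat\vartheta}_i^{\,T}g_i(y_i)\ge0.\tag{4}
$$

The Lyapunov function is

$$
V=\tfrac12\|z\|^2+\tfrac12\sum_i\tilde\vartheta_i^T\Lambda_i^{-1}\tilde\vartheta_i .
$$

The three added conditions are as follows.

- **(C1)** $\tau_h\le t_{r,h-1}$ for every $h$.
- **(C2)** $z_{i,n_i}\eta_i(x_i,t)\le\vartheta_i^{*T}g_i(z_i)$ for all $i$, $x_i$ and $t$.
- **(C3)** $\pi_i(0)=0$ and $\Omega_i(0)=0$ for every $i$.

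**Remark 1.** Condition (C1) says that a recording starts no earlier than the end of the previous anomaly. It imposes no uniform upper bound on delays and no uniform lower bound on resting times. For $\varsigma=\operatorname{sgn}$, (C2) follows from Assumption 3. For $\varsigma\equiv1$ it is a real restriction, which holds for instance when $\lambda_i^*=0$. Condition (C3) excludes unshifted Gaussian bases. However, if $\Omega_i(0)=0$ and $\eta_i(0,t)=0$, replacing $\pi_i$ by $\pi_i-\pi_i(0)$ enforces it without changing any constant.

In the new coordinates the closed loop is

$$
\dot z_i=(-\gamma I+S_i)z_i+B_i\big(f_i(y)-f_i(z)+\eta_i-\hat\eta_i\big),\tag{5}
$$

where $B_i=col\{0,\dots,0,1\}$ and $S_i$ is the skew-symmetric tridiagonal matrix with ones above the diagonal. We record three elementary bounds.

First, the nonzero singular values of $S_i$ occur in pairs and their squares sum to $2(n_i-1)$. Hence

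$$
\|-\gamma I+S_i\|^2=\gamma^2+\|S_i\|^2\le\gamma^2+n_i-1\le\nu^2\gamma^2.\tag{6}
$$

Second, Assumption 1 and $|x_i|_1\le c_m|z_i|_1$ give

$$
|f_i(y)-f_i(z)|\le(\gamma+b_m+c_m\mathbb L_\alpha)|y_i-z_i|_1+c_m\mathbb L_\beta|y-z|_1 .
$$

Since $|z_i|_1\le\nu\|z_i\|$ and $|z|_1\le\nu\sqrt M\|z\|$, the map $f=col\{f_i\}$ satisfies

$$
\|f(y)-f(z)\|\le\nu a\|y-z\|.\tag{7}
$$

Third, under (C3), Assumptions 2–4 give, for every fixed $\vartheta\in\Theta_i$,

$$
|\eta_i|,\ |\vartheta^T\psi_i(z_i)|\le\nu L\|z_i\|,\qquad \Big|\vartheta^T\frac{d}{dt}g_i(z_i)\Big|\le2\nu L\|z_i\|\|\dot z_i\|.\tag{8}
$$

The last bound is the product rule, using that $r\mapsto r\varsigma(r)$ is $1$-Lipschitz.

## IV. Resilience Quantification with Network Anomalies

### A. The time duration of each anomaly

**Theorem 1.** *Let Assumptions 1–4, (C2) and (C3) hold, let $\gamma>1$, and put $T=1/(n_mw_1w_2)$. Suppose that*

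$$
\operatorname{meas}\{t:\ \sigma(t)<s<t\}\le T\qquad\text{for every }s\ge0.\tag{9}
$$

*Then system (1) under (3) is asymptotically stable, and*

$$
V(t)+(\gamma-1)\int_0^t\|z\|^2\,ds\le V(0).\tag{10}
$$

*Condition (9) holds if (C1) holds and $\min\{t_{d,h},\tau_h\}\le T$ for all $h$. Moreover $T>MT_*$, so (9) holds in particular under (C1) and the original bound $t_{d,h}\le T_*$.*

In words, (9) says that after any instant $s$, data older than $s$ are used for a total time of at most $T$.

**Proof:** Put

$$
z^\sigma(t)=z(\sigma(t)),\qquad e=\|z-z^\sigma\|,\qquad \omega(t)=\int_{\sigma(t)}^t\|z\|\|\dot z\|\,ds,
$$

and

$$
k_1=\nu(\gamma+2L),\qquad k_2=\tfrac52\nu(a+L),\qquad K=k_2+2\nu L .
$$

Whichever subsystems are anomalous, $\|y-z\|\le e$.

**Part 1: The replay error.** We claim that

$$
e\max\{\|z\|,\|z^\sigma\|\}\le\tfrac52\,\omega.\tag{11}
$$

Fix $t$, let $P$ be either $z(t)$ or $z(\sigma(t))$, and put $m=\|P\|$. The function $\rho(s)=\|z(s)-P\|$ takes the values $0$ and $e$ at the two ends of $[\sigma(t),t]$. Also $|\dot\rho|\le\|\dot z\|$ and $\|z\|\ge|m-\rho|$. Therefore

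$$
\omega\ge\int_0^e|m-\rho|\,d\rho .
$$

If $e\le m$, this integral is at least $me/2$. Otherwise it equals $m^2+e^2/2-me\ge(\sqrt2-1)me$. Both bounds are at least $\frac25me$, which proves (11).

**Part 2: Two differential inequalities.** By (5)–(8) and $\|y\|\le\|z\|+e$,

$$
\|\dot z\|\le k_1\|z\|+\nu(a+L)e,\qquad\text{and hence}\qquad \|z\|\|\dot z\|\le k_1\|z\|^2+k_2\omega.\tag{12}
$$

Next, (4), (5), (C2) and the identity $\hat\vartheta_i^Tg_i(y_i)=y_{i,n_i}\hat\eta_i$ give

$$
\begin{aligned}
\dot V\le-\gamma\|z\|^2&+\sum_iz_{i,n_i}\big(f_i(y)-f_i(z)\big)+\sum_i(y_{i,n_i}-z_{i,n_i})\hat\eta_i\\
&+\sum_i\vartheta_i^{*T}\big(g_i(z_i)-g_i(y_i)\big).
\end{aligned}
$$

The first sum is at most $\nu a\,e\|z\|$ by (7). Only anomalous subsystems contribute to the other two. The second is at most $\nu L\,e\|z^\sigma\|$ by (8). The third is at most $2\nu L\omega$, by integrating the last bound in (8) over $[\sigma(t),t]$ and applying Cauchy–Schwarz in $i$. Thus (11) yields

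$$
\dot V\le-\gamma\|z\|^2+K\omega.\tag{13}
$$

**Part 3: Stability of the entire interconnected system.** Let

$$
E(t)=\int_0^t\|z\|^2\,ds,\qquad J(t)=\int_0^t\|z\|\|\dot z\|\,ds .
$$

Exchanging the order of integration and using (9),

$$
\int_0^t\omega\,dr=\int_0^t\|z(s)\|\|\dot z(s)\|\operatorname{meas}\{r\le t:\sigma(r)<s<r\}\,ds\le TJ .
$$

So (12) and (13) integrate to

$$
J\le k_1E+k_2TJ,\qquad V(t)-V(0)\le-\gamma E+KTJ.\tag{14}
$$

Since $a\ge\gamma$, expanding (2) gives

$$
2w_1w_2-(5a+9L)(\gamma+2L)-5(a+L)=a(2a-\gamma+2L+3)+L(3\gamma+19)>0 .
$$

As $\nu\ge1$, this implies $(k_1K+k_2)T\le1$. The first inequality in (14) now gives $k_1KTJ\le(1-k_2T)J\le k_1E$, that is,

$$
KTJ\le E.\tag{15}
$$

Substituting into the second inequality in (14) proves (10).

Lyapunov stability and boundedness of all signals follow. By (12), $\dot z$ is bounded, and by (10), $z$ is square integrable. Barbalat's lemma (an integrable, uniformly continuous function on $[0,\infty)$ tends to zero), applied to $\|z\|^2$, gives $z\to0$. Hence $x\to0$.

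**Part 4: The duration bound.** Under (C1) the intervals $(t_h-\tau_h,\,t_h+t_{d,h})$ are disjoint. The set in (9) is empty unless $s$ lies in one of them. In that case the set is contained in $[t_h,t_h+t_{d,h})\cap(s,s+\tau_h)$, whose length is at most $\min\{t_{d,h},\tau_h\}$.

Finally, $\ln(1+r)\le r$ and $w_2w_3<1/(Mn_m)$ give

$$
T_*\le\frac{w_3}{w_1+w_2w_3}<\frac1{Mn_mw_1w_2}=\frac TM.\qquad\square
$$

**Remark 2.** Parts 1–3 apply to any measurable $\sigma$ with $0\le\sigma(t)\le t$ that satisfies (9). Two further cases therefore need no condition (C1). One is $\tau_h\le T$ with arbitrary durations and resting times. The other is a frozen measurement, $\sigma(t)=t_h$, with $t_{d,h}\le T$.

### B. Replay of the parameter estimates

In [1, Section II] only states are replayed, as in (3). Formula [1, (25)], however, also delays the estimate inside the control law. For an anomalous subsystem it amounts to

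$$
\hat\eta_i=\hat\vartheta_i(\sigma(t))^T\psi_i(y_i).\tag{16}
$$

This produces an additional term in $\dot V$, which is missing from [1, (38)]. The next theorem accounts for it.

**Theorem 2.** *Let Assumptions 1–4 and (C1)–(C3) hold, and let $\gamma>1$. If $t_{d,h}\le T/2$ for all $h$, then system (1) under (3), modified by (16), is asymptotically stable. For $M\ge2$ this includes all durations $t_{d,h}\le T_*$.*

**Proof:** The bound on $\hat\eta_i$ is unchanged, so (12) and (15) still hold. The right side of (13) gains $\sum_iX_i$, where $X_i=0$ for a normal subsystem and otherwise

$$
X_i(t)=\big(\hat\vartheta_i(t)-\hat\vartheta_i(\sigma(t))\big)^Tg_i(y_i(t)).
$$

Define

$$
\Phi_i(t,s)=\hat\vartheta_i(t)^Tg_i(z_i(s))+2\nu L\int_0^s\|z_i\|\|\dot z_i\|\,dr,\qquad F_i(t)=\Phi_i(t,t),
$$

and $F=\sum_iF_i$. By (8),

$$
0\le\partial_s\Phi_i(t,s)\le4\nu L\|z_i(s)\|\|\dot z_i(s)\|.\tag{17}
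$$

Together with the second inequality in (4), this shows that $F_i$ is nondecreasing while subsystem $i$ is normal, and that $\Phi_i(t,t-\tau_h)$ is nondecreasing while it is under anomaly $h$.

Fix a final time $t$, and regard any anomaly in progress as ending at $t$. For an anomaly that has started, put

$$
p=t_h-\tau_h,\qquad q=t_h+t_{d,h},\qquad \delta=\min\{t_{d,h},\tau_h\}.
$$

We claim that, for every $i$,

$$
\int_{t_h}^qX_i\le\delta\big(F_i(q)-F_i(p)\big),\qquad F_i(q)-F_i(p)\ge-4\nu L\int_p^q\|z_i\|\|\dot z_i\|.\tag{18}
$$

By (C1), no anomaly meets $[p,t_h)$. For $i\notin\mathcal B_h$, the claim thus follows from monotonicity of $F_i$.

For $i\in\mathcal B_h$, put $R(r)=\Phi_i(r,\sigma(r))$. This function is nondecreasing on $[p,t_h)$ and on $[t_h,q)$, with $R\le F_i$ and $R(p)=F_i(p)$. By (17), its downward jump at $t_h$ is at most $4\nu L\int_p^{t_h}\|z_i\|\|\dot z_i\|$. This gives the second inequality in (18). During the anomaly,

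$$
X_i(r)=R(r)-F_i(r-\tau_h)\le R(r)-R(r-\tau_h).
$$

Integrating and cancelling any overlap gives the first inequality:

$$
\int_{t_h}^qX_i\le\int_{q-\delta}^qR-\int_p^{p+\delta}R\le\delta\big(F_i(q)-F_i(p)\big).
$$

As in Parts 3 and 4 above, $\int_{t_h}^q\omega\le\delta\,(J(q)-J(p))$. With $H=KJ+F$, we obtain

$$
\int_{t_h}^q\Big(K\omega+\sum_iX_i\Big)\le\delta\big(H(q)-H(p)\big)\le\frac T2\big(H(q)-H(p)\big).
$$

The last step uses $H(q)\ge H(p)$, which follows from (18) and $K\ge4\nu L$.

The intervals $(p,q)$ are disjoint and $H$ is nondecreasing outside them. Summing over the anomalies gives

$$
V(t)-V(0)+\gamma E\le\tfrac T2\big(H(t)-H(0)\big).
$$

By (8) and $2\nu L\le K$, we have $H(t)-H(0)\le2KJ+2\nu L\,(V(t)+V(0))$. Also $\nu LT\le1/21$, because $w_2\ge3L$ and $w_1\ge7$. Using (15),

$$
\tfrac{20}{21}V(t)+(\gamma-1)E(t)\le\tfrac{22}{21}V(0).
$$

Stability and convergence follow as in Theorem 1. $\square$

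## V. Counterexamples

Each example satisfies Assumptions 1–4, the bound $t_{d,h}\le T_*$, and two of (C1)–(C3). Each uses the design $\varsigma\equiv1$ of [1] and works with or without (16). Each therefore contradicts [1, Theorem 1].

We take one second-order subsystem with $\gamma=2$ and $\alpha_1=\beta_1=0$; uncoupled copies give examples for any $M$. Writing $x_1,x_2$ for its two coordinates,

$$
z_1=x_1,\qquad z_2=2x_1+x_2,\qquad f=-5x_1-4x_2 .
$$

### A. Example 1: Reused recordings violate (C1)

Let $\eta_1=0$ and $\vartheta_1^*=0$. Let $\pi_1$ and $\Omega_1\ge0$ be any Lipschitz functions that vanish near the origin. Start from $x(0)=col\{\epsilon,0\}$ with $\epsilon>0$ small. Before the first anomaly, $x_2(t)=-5\epsilon\exp(-2t)\sin t$. Thus

$$
u(t)=-5\epsilon\exp(-2t)(\cos t-2\sin t)\le-\epsilon\qquad\text{for }0\le t\le\tfrac14 .
$$

Fix any $0<d\le\min\{T_*,\frac14\}$. After time $\frac14$, launch infinitely many anomalies of duration $d$, with arbitrary resting times. Let each replay a piece of the record from $[0,\frac14]$. Then

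$$
x_2(t_h+d)-x_2(t_h)\le-\epsilon d\qquad\text{for every }h,
$$

so $x$ does not converge. Neither shorter anomalies nor longer resting times prevent this.

### B. Example 2: An approximation error violates (C2)

Let there be no anomalies. Take $\pi_1=0$, $\Omega_1=|x_2|$, $\zeta_1=1$, $\lambda_1^*=5$ and $\bar\lambda=6$. While the projection is inactive, the closed loop is

$$
\ddot x_1=-5x_1-4x_2+\eta_1-\hat\lambda|x_2|,\qquad \dot{\hat\lambda}=(2x_1+x_2)|x_2| .
$$

Put $\xi(t)=\epsilon\sin(\sqrt5\,t)$ and $\ell(t)=\int_0^t(2\xi+\dot\xi)|\dot\xi|\,ds$. The integrand changes sign under a half-period shift. Hence $\ell$ is periodic, and $|\ell|\le1$ for small $\epsilon>0$.

Choose $\eta_1(x,t)=4x_2+\ell(t)|x_2|$, which satisfies Assumption 3. Then $x_1=\xi$, $\hat\lambda=\ell$ is a solution, and it does not converge.

### C. Example 3: A constant basis function violates (C3)

Take $\eta_1=0$, $\vartheta_1^*=0$, $\pi_1\equiv1$, $\Omega_1=0$ and $\Gamma_1=\epsilon^{-2}$. Let

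$$
t_{d,h}=\tau_h=\pi\epsilon,\qquad t_h=(2h-1)\pi\epsilon .
$$

Then (C1) holds. Since $T_*$ does not depend on $\Gamma_1$, the duration bound holds for small $\epsilon$.

Near the origin the projection is inactive and the closed loop is linear. In the time variable $t/\epsilon$, with $v=\epsilon\hat\theta$, it reads

$$
z_1'=O(\epsilon),\qquad z_2'=-v+O(\epsilon),\qquad v'=y_2 .
$$

Each $O(\epsilon)$ is $\epsilon$ times a fixed linear form in $z$ and $y$. Under (16), the term $-v$ is delayed during anomalies.

A period consists of a rest of length $\pi$ followed by a replay of that rest. It therefore acts on $(z_1,z_2,v)$ by a matrix that depends continuously on $\epsilon$. At $\epsilon=0$ the rest rotates $(z_2,v)$ through the angle $\pi$, and direct integration gives the period map

$$
(z_1,z_2,v)\longmapsto
\begin{cases}
(z_1,\ -3z_2+2\pi v,\ -3v)&\text{under (3)},\\
(z_1,\ -3z_2,\ -3v)&\text{under (16)}.
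\end{cases}
$$

Both matrices have spectral radius $3$. For small $\epsilon>0$ the spectral radius still exceeds $1$, so the origin is not Lyapunov stable.

## VI. Conclusions

The duration bound of [1, Theorem 1] does not imply asymptotic stability under the printed hypotheses. It does under (C1)–(C3), for every $M$ when only states are replayed, and for $M\ge2$ when the estimates are replayed too. For a single subsystem with replayed estimates we obtain the bound $T/2>T_*/2$, and the full bound $T_*$ remains unsettled. None of the three added conditions can be deleted, although weaker substitutes may exist. The resting-time result [1, Theorem 2] has not been addressed.
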